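# The Statistical Price of Posterior Collapse in Noisy iVAEs with Gaussian Label Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

An identifiable variational autoencoder (iVAE) explains observations by $d$ independent components (ICs) whose distribution, the label prior, depends on covariates. Kim, Liu and Wei (2023) found that its posterior tends to collapse onto the label prior, and modified the objective in response. We ask how accurately any method can determine the variation that the ICs retain given the covariates. We consider Gaussian label priors, bi-Lipschitz decoders with $s\ge2$ bounded derivatives, and Gaussian noise of known variance. For finitely many covariate values satisfying the usual rank condition, the minimax rate for the label prior is exactly $(\log n)^{-s}$. The lower bound comes from a partial collapse, and richer covariates do not make this collapse detectable at a polynomial rate. However, with at least $d+1$ continuous covariates and a smooth label prior satisfying locally generic nondegeneracy conditions, it is the only obstruction to learning the posterior mean of the ICs quickly. In that setting, $2d$ learned features give the posterior mean through an affine read-out with error $O(n^{-1/2+\eta})$ for every $\eta>0$. With fewer features, the minimax error is at least of order $(\log n)^{-2s-4}$. Our estimator is not computationally efficient.

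## 1 Introduction

The iVAE (Khemakhem et al., 2020) is attractive for scientific data because it allows observation noise and still identifies the ICs. A user wants more from these ICs than a copy of the covariates. In brain imaging, for example, the interest lies in how subjects of the same age and sex differ. Kim, Liu and Wei (2023) showed that trained iVAEs can lose this variation. They called the phenomenon posterior collapse of iVAEs and proposed the covariate-informed iVAE (CI-iVAE) to counter it.

Their work raises a question that precedes the choice of objective. Variation at a fixed covariate value can come from the ICs or from noise. Identifiability says that infinitely many samples separate the two. How well do $n$ samples separate them, and what remains learnable if they do so poorly?

We answer this question for Gaussian label priors and nonparametric decoders. A small, rapid oscillation of the decoder acts like extra latent variance once noise is added. Each IC therefore has one parameter, its amount of collapse, that no method can learn at a polynomial rate. With enough continuous covariates, the rest of the label prior and of the posterior mean can be learned at a nearly parametric rate. One extra feature per IC then absorbs the unknown amount of collapse.

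The main results are the following.

- For any covariate distribution, two iVAEs can be indistinguishable from $n$ samples although their label prior variances differ by order $(\log n)^{-2s-4}$. The gap can be slower than every power of $n$ even for analytic decoders (Theorem 1).
- With $d+1$ or more continuous covariates satisfying (C1)–(C3) below, the label prior and the posterior mean are learnable at rate $n^{-1/2+\eta}$ up to $d$ collapse parameters. The decoder need only be bi-Lipschitz (Theorem 2).
- In that setting, a polynomial rate under affine read-out is possible if and only if the representation has at least $2d$ features (Theorem 3).
- With finitely many covariate values satisfying the iVAE rank condition, the minimax rate for the label prior is $(\log n)^{-s}$ (Theorem 4).

Appendix A contains the proofs.

## 2 Related Prior Work

### 2.1 Identifiable Generative Models

Hyvärinen, Sasaki and Turner (2019) and Khemakhem et al. (2020) established identifiability from auxiliary variables. The latter handle noise by exact deconvolution, which gives no rate. Xi and Bloem-Reddy (2023) characterize the remaining indeterminacies, and Zheng et al. (2025) treat more general noise. Jiang (2026) studies sample complexity in nonlinear ICA, and Nelson et al. (2026) study statistical notions of identifiability. To our knowledge, minimax rates for the label prior and posterior mean of a noisy iVAE with a nonparametric decoder were not known.

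### 2.2 Posterior Collapse

Collapse has been traced to the loss surface (Lucas et al., 2019; Dai, Wang and Wipf, 2020) and to non-identifiability of latent variables (Wang, Blei and Cunningham, 2021). Kim et al. (2023) extend the argument of Dai et al. to iVAEs. Bayer et al. (2021) show that withholding conditioning variables from the encoder can bias the learned model. The obstruction studied here is statistical, so it applies to every objective.

### 2.3 Deconvolution

Logarithmic rates are classical for Gaussian deconvolution (Carroll and Hall, 1988; Fan, 1991). The closest analogue of our lower bounds is the estimation of an unknown noise variance (Matias, 2002; Butucea and Matias, 2005). Here the noise variance is known, and one invertible decoder must hide the change at every covariate value. With known prior means, our model is a regression with Berkson errors (Delaigle, Hall and Qiu, 2006).

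We borrow three techniques: moment matching (Wu and Yang, 2020), realizing averages by oscillations as in convex integration (Gromov, 1986), and finding annihilating operators by counting dimensions (Zeilberger, 1990).

## 3 Proposed Method

### 3.1 Preliminaries

#### 3.1.1 Basic Notations and Assumptions

We observe $n$ independent copies of $(X,U)$, where

$$Z\mid U=u\sim N\big(\mu(u),\operatorname{diag}v(u)\big),\qquad X=f(Z)+\epsilon. \tag{1}$$

Here $Z\in\mathbb R^d$, $X\in\mathbb R^D$, $D\ge d$, and $\epsilon\sim N(0,\gamma I)$ is independent noise with known $\gamma>0$. The label prior $\lambda=(\mu,v)$ and the decoder $f$ are unknown. We write $\theta=(f,\lambda)$, $P_\theta$ for the law of $(X,U)$, and $r_u$ for the density of $Z$ given $u$. Products and quotients of vectors are coordinatewise.

Fix $L\ge2$. Label priors satisfy $|\mu_j|\le L$ and $1/L\le v_j\le L$. The class $\mathcal F_1$ consists of decoders with

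$$|f(0)|\le L,\qquad L^{-1}|z-z'|\le|f(z)-f(z')|\le L|z-z'|.$$

For an integer $s\ge2$, the class $\mathcal F_s\subset\mathcal F_1$ also requires continuous partial derivatives of orders $2,\dots,s$ bounded by $L$. Constants $C$ may change between lines. They depend on the fixed quantities in each statement, but not on $n$. The number $\eta>0$ is arbitrarily small.

#### 3.1.2 Representations and Losses

The representation is the posterior mean

$$m(x,u)=\mathbb E[Z\mid x,u]=\mu(u)+v(u)S(x,u),\qquad S=\mathbb E\Big[\frac{Z-\mu(u)}{v(u)}\,\Big|\,x,u\Big].$$

As in Tweedie's formula, $S$ is the gradient of $\log p(x|u)$ with respect to the prior mean.

Learned features $\hat F(x,u)\in\mathbb R^q$ are evaluated by their best affine read-out $A:\mathbb R^q\to\mathbb R^d$. For a model class $\Theta$, the minimax error is

$$\mathcal R_n(q;\Theta)=\inf_{\hat F}\sup_{\theta\in\Theta}\mathbb E_\theta\inf_A\|A\hat F-m\|_{L^1(P_\theta)}.$$

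Let $\mathcal G_0$ be the group of permutations and affine rescalings of the ICs. It acts by

$$(\mu_j,v_j)\mapsto(a_j\mu_{\pi(j)}+b_j,\ a_j^2v_{\pi(j)}),\qquad a_j\ne0.$$

One invariant of this action is the within-covariate fraction

$$\mathrm{WF}(\lambda)=\frac1d\sum_j\frac{\mathbb Ev_j(U)}{\operatorname{Var}Z_j}.$$

It is a population analogue of the SSW/SST statistic of Kim et al. (2023), and it tends to zero as the ICs become functions of the covariates.

### 3.2 Motivation

Let $0\le c_j<\inf_u v_j(u)$. Write $Z=Z^c+\sqrt c\,\zeta$, where $Z^c\mid u\sim N(\mu,\operatorname{diag}(v-c))$ and $\zeta$ is an independent standard normal vector. Since $\mathbb E[Z^c\mid Z,u]=\mu+(v-c)(Z-\mu)/v$, we have

$$\mathbb E[Z^c\mid x,u]=\mu+(v-c)S=m-cS.$$

Treating $\sqrt c\,\zeta$ as noise thus shrinks the representation toward the prior mean.

**Definition 1 (Partial collapse).** The label prior $(\mu,v-c)$ is the *partial collapse* of $(\mu,v)$ by $c$. Let $\mathcal G_1$ be the group generated by $\mathcal G_0$ and all constant shifts of $v$. Put

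$$\ell_i(\lambda',\lambda)=\inf_{g\in\mathcal G_i}\|g\lambda'-\lambda\|_\infty,\qquad i=0,1.$$

Under the iVAE rank condition, partial collapse is not a symmetry of (1). Our first result shows that it is nevertheless very close to one.

**Theorem 1.** *Let $s\ge2$ and let $U$ have any distribution. Fix a label prior with $\sup_{j,u}v_j(u)<L$. For all large $n$ there are $f,f'\in\mathcal F_s$ and a number*

$$c_n\ge C^{-1}(\log n)^{-2s-4}$$

*such that $\theta=(f,\mu,v)$ and $\theta'=(f',\mu,v+c_n\mathbf 1)$ satisfy $\mathrm{TV}(P_\theta,P_{\theta'})\le n^{-3}$.*

*If $\operatorname{Cov}\mu(U)$ is nonsingular, then every estimator of $\mathrm{WF}$ has expected error at least $c_n/C$ under one of the two models, and*

$$\mathcal R_n(q;\{\theta,\theta'\})\ge c_n/C\qquad\text{for all }q<2d.$$

*The same statements hold with $c_n\ge\exp(-C(\log n)^{3/4})$ for decoders that are holomorphic on $\{\max_j|\operatorname{Im}z_j|<1\}$ and converge there uniformly to $z\mapsto(z,0)$.*

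### 3.3 Collapse-augmented Representations

Let $U$ be uniform on $[0,1]^k$ with $k\ge d+1$. Let $\Lambda_{\rm cont}$ consist of the smooth label priors whose derivatives of each order $i$ are bounded by a fixed $L_i$, and which satisfy the following conditions at every $u$.

**(C1)** $|\det\partial v/\partial(u_1,\dots,u_d)|\ge1/L$.

Thus $(v_1,\dots,v_d,u_{d+1},\dots,u_k)$ are local coordinates. In these coordinates we write $\partial_i=\partial/\partial v_i$ and $\partial_t=\partial/\partial u_{d+1}$. The direction $\partial_t$ leaves the variances fixed.

**(C2)** $|\partial_t\mu_j|\ge1/L$ for all $j$. The $2d$ vectors $\partial_t^i(\mu,\mu^2)$, $i=1,\dots,2d$, have determinant at least $1/L$ in absolute value.

**(C3)** For each $j$, the function $z\mapsto r_u(z)(z_j-\mu_j)/v_j$ is a linear combination of the functions $\partial_u^\alpha r_u$, $|\alpha|\le R_0$, with coefficients bounded by $L$. Here $R_0$ is fixed.

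If $\lambda$ has Jacobian rank $2d$, then (C3) holds with $R_0=1$ and a suitable $L$. Fewer covariates generically suffice.

**Proposition 1.** *For $k\ge d+1$ and sufficiently large $R_0$, there is an open dense set of Taylor polynomials of order $R_0$ with the following property. A smooth label prior having such a Taylor polynomial at a point satisfies (C1)–(C3) near that point, for some $L$.*

Our method reports $S$ together with $m$.

**Algorithm 1.**

1. Choose a smallest $n^{-1/2}$-net of the model class in total variation.
2. Select $\hat\theta$ from the net by the minimum distance rule of Yatracos (1985).
3. Output the $2d$ features $(\hat m,\hat S)$ of $\hat\theta$.

**Theorem 2.** *Let $\Theta=\mathcal F_1\times\Lambda_{\rm cont}$. After a permutation and affine rescaling of the ICs of $\hat\theta$, there is $c\in\mathbb R^d$ such that*

$$\mathbb E_\theta\Big[\|\hat\mu-\mu\|_\infty+\|\hat v+c-v\|_\infty+\|\hat m+c\hat S-m\|_{L^1(P_\theta)}\Big]\le Cn^{-1/2+\eta},$$

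*uniformly over $\theta\in\Theta$. The alignment and $c$ depend on $\theta$ and on the sample. Averaging $\hat m+c\hat S$ over the fitted law of $U$ given $x$ gives the encoder mean $\mathbb E[Z\mid x]$ with the same error bound.*

The two theorems lead to an exact threshold in the number of features.

**Theorem 3.** *Let $s\ge2$ and $\Theta=\mathcal F_s\times\Lambda_{\rm cont}$. Suppose that some member of $\Lambda_{\rm cont}$ has $\sup_{j,u}v_j(u)<L$. For all large $n$,*

$$\mathcal R_n(q;\Theta)\le Cn^{-1/2+\eta}\qquad\text{if }q\ge2d,$$

$$C^{-1}(\log n)^{-2s-4}\le\mathcal R_n(q;\Theta)\le C(\log n)^{-s}\qquad\text{if }d\le q<2d.$$

### 3.4 Finitely Many Covariate Values

Now let $U$ be uniform on a fixed finite set. We call $\lambda$ *spanning* if the vectors $(1,\mu(u)/v(u),1/v(u))$ span $\mathbb R^{2d+1}$. This is the rank condition of Khemakhem et al. (2020). Let $\Lambda_{\rm fin}$ consist of the label priors for which the matrix of these vectors has $(2d+1)$-th singular value at least $1/L$.

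**Theorem 4.** *Let $s\ge2$, and suppose that $\Lambda_{\rm fin}$ has nonempty interior. Over $\mathcal F_s\times\Lambda_{\rm fin}$,*

$$\inf_{\hat\lambda}\sup_\theta\mathbb E_\theta\,\ell_0(\hat\lambda,\lambda)\ \asymp\ \inf_{\widehat{\mathrm{WF}}}\sup_\theta\mathbb E_\theta|\widehat{\mathrm{WF}}-\mathrm{WF}|\ \asymp\ (\log n)^{-s}.$$

*The minimax risk for $\ell_1$ is at least $(\log n)^{-C}$ for large $n$.*

In particular, the fast rate up to collapse in Theorem 2 is impossible with a fixed finite set of labels.

## 4 Discussion

In the models studied here, identifiability does not make the amount of collapse learnable at a polynomial rate. This limit applies to iVAE, CI-iVAE and every other procedure. It concerns small partial collapses, so it is compatible with one objective avoiding gross collapse better than another.

Under (C1)–(C3), the remedy is to report the residual $(\text{posterior mean}-\text{prior mean})/\text{prior variance}$ beside the posterior mean. The proof gives error $C\varepsilon^{1-\eta}$ for any fitted model in $\Theta$ within total variation $\varepsilon$ of the truth. We do not show that variational training finds such a fit.

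Two cases remain open. For continuous covariates and $d\le q<2d$, we locate the logarithmic exponent only between $s$ and $2s+4$. We also do not know the rate up to collapse when there are between $1$ and $d$ continuous covariates.

## A Details on Theoretical Results

### A.1 Further Theoretical Results

We repeatedly use the following consequence of the Gagliardo–Nirenberg inequalities, and refer to it as *interpolation*. Suppose a function on a cube has derivatives of every order bounded by fixed constants. If its $L^1$ norm is at most $e\le1$, then it and each of its derivatives are bounded by $Ce^{1-\eta}$.

Every $\lambda\in\Lambda_{\rm cont}$ is spanning. Indeed, applying $\partial_t^i$ to an affine relation among $\mu/v$ and $1/v$ removes the coefficients of $\mu/v$ by (C2), and (C1) removes the rest. The same argument applies to $(1,\mu,v)$. By compactness, there is a finite *grid* on which both families span uniformly over $\Lambda_{\rm cont}$.

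**Lemma 1.** *On the classes of Theorems 2–4, Algorithm 1 satisfies $\mathbb E\,\mathrm{TV}(P_{\hat\theta},P_\theta)\le Cn^{-1/2+\eta}$, and $|S(x,u)|\le C(1+|x|)$. In the continuous case, $\mathrm{TV}(P_\theta,P_{\theta'})=\varepsilon$ implies*

$$\sup_u\|\partial_u^\alpha(p-p')(\cdot|u)\|_{L^1}\le C\varepsilon^{1-\eta}\qquad\text{for each }\alpha. \tag{2}$$

*Proof.* Since $|f(z)|\le L(1+|z|)$, each derivative of $p(x|u)$ is bounded by $Ce^{-|x|^2/C}$. The Kolmogorov–Tikhomirov entropy bound for smooth functions, applied on a ball of radius $C\sqrt{\log n}$, shows that the net has size $N$ with $\log N\le Cn^{2\eta}$. The minimum distance rule has expected error at most $C(n^{-1/2}+\sqrt{\log N/n})$ (Yatracos, 1985; Devroye and Lugosi, 2001).

Next, $p(x|u)\ge C^{-1}e^{-C|x|^2}$. Hence $\mathbb E[e^{|Z|^2/C}\mid x,u]\le C/p(x|u)\le Ce^{C|x|^2}$, and Jensen's inequality bounds $S$. Finally, (2) is interpolation applied to $u\mapsto\int\phi\,(p-p')\,dx$ for $|\phi|\le1$. ∎

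On a finite covariate set, define the Hellinger transform $H_\lambda(w)=\int\prod_ur_u^{w_u}\,dz$ for $\sum_uw_u=1$.

**Lemma 2.** *Let $\lambda,\lambda'$ be spanning.*

*(a) If $H_\lambda=H_{\lambda'}<\infty$ on a nonempty open set, then $\lambda'\in\mathcal G_0\lambda$.*

*(b) If the derivative of $H_\lambda$ in a direction $\delta$ vanishes on such a set, then $\delta$ is tangent to $\mathcal G_0\lambda$.*

*Proof.* Put $\nu_j(w)=\sum_uw_u\mu_j(u)/v_j(u)$ and $\kappa_j(w)=\sum_uw_u/v_j(u)$. The affine functions $1,\nu_j,\kappa_j$ are linearly independent, and

$$2\log H_\lambda=\sum_j\big(\nu_j^2/\kappa_j-\log\kappa_j\big)+\text{affine}.$$

(a) The logarithm of $\prod_j\kappa_j/\prod_j\kappa_j'$ is rational, so this ratio is constant. After a permutation, $\kappa'_j=\kappa_j/a_j^2$. Then $\sum_j(a_j^2\nu_j'^2-\nu_j^2)/\kappa_j$ is affine, so $\kappa_j$ divides $a_j\nu_j'-\nu_j$ for a suitable sign of $a_j$. Evaluating at the vertices gives $\mu_j'=a_j\mu_j+b_j$ and $v'_j=a_j^2v_j$.

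(b) Let dots denote derivatives along $\delta$. The function

$$\sum_j\big(2\nu_j\dot\nu_j/\kappa_j-\nu_j^2\dot\kappa_j/\kappa_j^2-\dot\kappa_j/\kappa_j\big)$$

is affine. Absence of a double pole gives $\dot\kappa_j=-2A_j\kappa_j$ for a constant $A_j$. Absence of a simple pole gives $\dot\nu_j=-A_j\nu_j+B_j\kappa_j$. Hence $\dot\mu_j=A_j\mu_j+B_j$ and $\dot v_j=2A_jv_j$. ∎

**Lemma 3.** *Let $\theta,\theta'\in\mathcal F_s\times\Lambda_{\rm fin}$ with $s\ge2$. If their conditional laws are within total variation $\varepsilon\le1$ at every $u$, then $\ell_0(\lambda',\lambda)\le C(\log(2/\varepsilon))^{-s}$.*

*Proof.* We may assume that $\varepsilon$ is small. For a positive probability vector $\pi$, put

$$r_\pi=\sum_u\pi_ur_u,\qquad \phi_0=r_1/r_\pi,\qquad J_\lambda(\pi)=\int r_1^2/r_\pi.$$

Every bounded $\phi$ satisfies

$$2\int\phi\,r_1-\int\phi^2r_\pi=J_\lambda(\pi)-\int(\phi-\phi_0)^2r_\pi. \tag{3}$$

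The function $\phi_0$ is bounded, and its derivatives up to order $s$ are $O((1+|z|)^s)$. The decoder has local $C^s$ left inverses on balls of a fixed radius, with uniform bounds: project onto a tangent plane and use the inverse function theorem. A partition of unity therefore gives a bounded $\psi$ on $\mathbb R^D$ with $\psi\circ f=\phi_0$ and the same growth of derivatives.

Convolve $\psi$ at scale $1/W$ with a Schwartz kernel whose Fourier transform equals $1$ near zero and vanishes outside the unit ball. The result $\psi_W$ is bounded, and $|\psi_W-\psi|(y)\le CW^{-s}(1+|y|)^s$.

Both $\psi_W$ and $\psi_W^2$ have spectrum in the ball of radius $2W$. Each is therefore the convolution of the noise density with a function bounded by $Ce^{CW^2}$. Their conditional expectations at $f(Z)$ under $\theta$ and at $f'(Z)$ under $\theta'$ differ by at most $Ce^{CW^2}\varepsilon$.

Take $W^2$ to be a small multiple of $\log(1/\varepsilon)$. Apply (3) to $\psi_W\circ f$ under $\lambda$ and to $\psi_W\circ f'$ under $\lambda'$. This gives $J_{\lambda'}(\pi)\ge J_\lambda(\pi)-C_\pi W^{-2s}$. By symmetry,

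$$|J_\lambda(\pi)-J_{\lambda'}(\pi)|\le C_\pi W^{-2s}. \tag{4}$$

For a positive probability vector $\beta$, the Dirichlet integral formula gives $\int r_\pi^{-1}\,\mathrm{Dir}_\beta(d\pi)=\prod_ur_u^{-\beta_u}$. Hence

$$\int J_\lambda(\pi)\,\mathrm{Dir}_\beta(d\pi)=H_\lambda(2e_1-\beta). \tag{5}$$

This is finite for $\beta$ near the first vertex $e_1$. It can be differentiated in $\lambda$ under the integral, since differentiation multiplies the integrand by at most $C(1+|z|^2)$.

Suppose the lemma fails. Then along a sequence of pairs, $\rho=\ell_0(\lambda',\lambda)$ satisfies $\rho W^{2s}\to\infty$. Pass to a subsequence on which both priors converge. By (4), (5) and Lemma 2(a), $\rho\to0$.

Choose optimal $g\in\mathcal G_0$, and a further subsequence on which $(g\lambda'-\lambda)/\rho\to\delta$. Since $J$ is $\mathcal G_0$-invariant, (4) shows that its derivative along $\delta$ vanishes for every $\pi$. By (5) and Lemma 2(b), $\delta$ is tangent to the orbit. Adjusting $g$ then reduces the distance to $o(\rho)$, a contradiction. ∎

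The next lemma is the main step toward the fast rate.

**Lemma 4.** *If $\theta,\theta'\in\mathcal F_1\times\Lambda_{\rm cont}$ and $\mathrm{TV}(P_\theta,P_{\theta'})=\varepsilon$, then $\ell_1(\lambda',\lambda)\le C\varepsilon^{1-\eta}$.*

*Proof.* Suppose that $\rho=\ell_1(\lambda',\lambda)>0$ and $\rho/\varepsilon^{1-\eta}\to\infty$ along a sequence. Then $\varepsilon\to0$. Along a subsequence the models converge, with the decoders converging locally uniformly, and the two limits have the same law.

Gaussian convolution and both limiting decoders are injective. Hence the limiting Hellinger transforms agree on every finite covariate set. Lemma 2(a), applied to sets containing the grid, gives $\rho\to0$.

Choose $g\in\mathcal G_1$ such that

$$\delta=(\delta\mu,\delta v)=g\lambda'-\lambda,\qquad\|\delta\|_\infty\le2\rho.$$

The maps $g$ and $g^{-1}$ are bounded, by the spanning property of the grid.

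Write $\mathfrak m$ for any quantity bounded by $\rho^{1-o(1)}$. Call a quantity *negligible*, written $\mathfrak n$, if it is $O(\rho^{1+\kappa})$ for some $\kappa>0$. These bounds are uniform in $u$, and $\equiv$ denotes equality up to a negligible term. Thus $\varepsilon=\mathfrak n$ and $\mathfrak m^2=\mathfrak n$. By interpolation, every derivative of $\delta$ is $\mathfrak m$. The negligible functions of $u$ below have bounded derivatives of every order, so their derivatives are negligible too.

**Step 1: an operator annihilating the label prior.** Let

$$M(u,\xi)=\exp\big(\mu\cdot\xi+\tfrac12v\cdot\xi^2\big)$$

be the Laplace transform of $r_u$. Fix a point $u_0$ and put $b=\partial_t\mu$. Give $\partial^\alpha=\partial_t^i\partial_v^\beta$ the weight $[\alpha]=i+2|\beta|$. At $u_0$,

$$\partial^\alpha M/M=(b\cdot\xi)^i(\xi^2/2)^\beta+\text{a polynomial in $\xi$ of degree less than }[\alpha]. \tag{6}$$

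The number of indices with $i\le2^d$ and $[\alpha]\le R$ is asymptotic to $(1+2^{-d})R^d/d!$. The polynomials of degree at most $R$ have dimension asymptotic to $R^d/d!$. So for a fixed $R=R(d)$, there is a combination $P=\mathsf p(\partial_t,\partial_v)$ of these derivatives at $u_0$, of coefficient norm one, with

$$PM=0\qquad\text{for all }\xi.$$

Differentiating in $\xi_j$ gives $P[y_jM]=0$, where $y_j=\mu_j+v_j\xi_j$.

**Step 2: the linearized equation.** We have $Pr_u=0$, hence $Pp(x|u)=0$. By (2), $\|Pp'\|_{L^1}=\mathfrak n$.

Write $Pr'_u=Q_0r'_{u_0}$, where $Q_0$ is a polynomial of degree at most $2R$. Consider the linear map that pushes $Q_0r'_{u_0}$ through $f'$ and convolves with the noise. It is injective. By compactness of the model class, it is uniformly bounded below in $L^1$. Hence $Q_0$ has negligible coefficients.

It follows that the polynomial $PM_{\lambda'}/M_{\lambda'}$ has negligible coefficients. The same holds with $g\lambda'$ in place of $\lambda'$, because $g$ only permutes and rescales $\xi$ and multiplies the transform by a factor independent of $u$. Now

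$$M_{g\lambda'}=Me^{\sigma},\qquad\sigma=\delta\mu\cdot\xi+\tfrac12\delta v\cdot\xi^2.$$

Terms containing two or more derivatives of $\delta$ as factors are negligible. Therefore $P[\sigma M]/M$, a polynomial of degree at most $R+2$, has negligible coefficients.

**Step 3: extracting first-order information.** The Leibniz rule gives

$$P[\psi M]/M=\sum_\alpha\Pi_\alpha(\xi)\,\partial^\alpha\psi,\qquad\Pi_\alpha=\frac{\mathsf p^{(\alpha)}(\partial)M}{\alpha!\,M},\qquad\Pi_0=0.$$

For $T\ge1$, let $N_T\ge1$ be the coefficient norm of $(\tau,w)\mapsto\mathsf p(T\tau,T^2w)$, and let $\Omega_T=[T,2T]^d$. By (6), on $\Omega_T$,

$$\alpha!\,\Pi_\alpha=\mathsf p^{(\alpha)}(b\cdot\xi,\xi^2/2)+O(N_TT^{-[\alpha]-1}),\qquad|\Pi_\alpha|\le CN_TT^{-[\alpha]}. \tag{7}$$

Suppose a polynomial of $\tau$-degree at most $2^d$ and its $\tau$-derivative both vanish at $(b\cdot\xi,\xi^2/2)$ for all $\xi\in\Omega_1$. They then vanish for all $\xi$. Since every $b_j$ is nonzero, changing the signs of a generic $\xi$ gives $2^d$ distinct double roots in $\tau$. The polynomial must be zero. Compactness and rescaling therefore give

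$$\sup_{\xi\in\Omega_T}\big(|\mathsf p|+T|\partial_\tau\mathsf p|\big)(b\cdot\xi,\xi^2/2)\ge N_T/C.$$

Since $\Pi_0=0$, the first term is $O(N_T/T)$. So the coefficient $\Pi_t$ of $\partial_t\psi$ satisfies $\sup_{\Omega_T}|\Pi_t|\ge N_T/(CT)$ for large $T$.

Now take $\psi=\sigma-\sum_j\phi_j(\xi)y_j$, with any $\phi_j$ independent of $u$. Step 1 gives $P[\psi M]=P[\sigma M]$. Let $Q$ be a Laurent polynomial, homogeneous of degree $e$, with exponents in $\{-1,0,1,2\}$. Nonzero Laurent polynomials have a nonzero product, so compactness gives

$$\sup_{\Omega_T}|\Pi_tQ|\ge C^{-1}T^e\|Q\|\sup_{\Omega_T}|\Pi_t|,$$

where $\|Q\|$ is the coefficient norm. Together with Step 2 and (7), this yields

$$T^e\|Q\|\le T^{R+3}\mathfrak n+C\sup_{\Omega_T}\Big(|\partial_t\psi-Q|+\sum_{2\le[\alpha]\le R}T^{1-[\alpha]}|\partial^\alpha\psi|\Big), \tag{8}$$

with all derivatives evaluated at $u_0$.

Whenever the right side is $T^C\mathfrak n+T^{e-1}\mathfrak m$, choosing $T=\rho^{-\kappa}$ with sufficiently small $\kappa$ shows that $\|Q\|$ is negligible. We use this three times, choosing $\kappa$ anew each time. Terms $T^C\mathfrak n$ are omitted below.

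**Step 4: three choices of $\psi$.**

(i) Take $\psi=\sigma$ and $Q=\frac12\partial_t\delta v\cdot\xi^2$. The right side of (8) is $T\mathfrak m$. Hence $\partial_t\delta v\equiv0$.

(ii) Take $\phi_j=(\partial_j\delta v(u_0)\cdot\xi^2)/(2\xi_j)$, which cancels the degree-two part of $\partial_j\psi$. Derivatives of $\psi$ of weight two are now $T\mathfrak m$, and those of higher weight are $T^2\mathfrak m$. The right side of (8) is $\mathfrak m$ for

$$Q=\partial_t\delta\mu\cdot\xi-\sum_{i,j}b_j\,(\partial_j\delta v_i)\,\frac{\xi_i^2}{2\xi_j}.$$

Define the functions $A_j=\frac12\partial_j\delta v_j$ and $B_j=\delta\mu_j-A_j\mu_j$. Comparing coefficients of $Q$ and differentiating the resulting relations gives

$$\partial_i\delta v_j\equiv\partial_iA_j\equiv0\quad(i\ne j),\qquad\partial_tA_j\equiv\partial_tB_j\equiv0. \tag{9}$$

(iii) Put

$$\psi_0=\sigma-\sum_jA_j(u_0)\xi_jy_j=\sum_j\big[(A_j-A_j(u_0))\mu_j+B_j\big]\xi_j+\sum_j\big[\tfrac12\delta v_j-A_j(u_0)v_j\big]\xi_j^2.$$

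By (i) and (9), its pure $t$-derivatives at $u_0$ have negligible coefficients. Also $\partial_t\partial_i\psi_0=T\mathfrak m$ and $\partial_i\psi_0=\chi_i\xi_i$ there, where

$$\chi_i=\mu_i\partial_iA_i+\sum_j(\partial_iB_j)\,\xi_j/\xi_i$$

is evaluated at $u_0$. Take $\psi=\psi_0-\sum_i\chi_iy_i$ and $Q=-\sum_ib_i\chi_i$. Derivatives of $\psi$ of weights two, three, and at least four are $\mathfrak m$, $T\mathfrak m$, and $T^2\mathfrak m$, respectively. The right side of (8) is $\mathfrak m/T$. Hence

$$\partial_iB_j\equiv0\quad(i\ne j),\qquad\sum_i\big[\tfrac12(\partial_iA_i)\,\partial_t(\mu_i^2)+(\partial_iB_i)\,\partial_t\mu_i\big]\equiv0.$$

Differentiate the last relation up to $2d-1$ times in $t$. By (9) and (C2), $\partial_iA_i\equiv\partial_iB_i\equiv0$.

**Step 5: conclusion.** If $k>d+1$, repeat (i) and (ii) after adding to $\partial_t$ a small fixed multiple of each remaining coordinate direction. These steps only require every $b_j$ to stay away from zero. They show that $\delta v$, $A$ and $B$ have negligible derivatives in those directions as well.

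Thus $A$, $B$ and $\delta v-2Av$ have negligible gradients. Up to negligible terms, they equal constants $A^0,B^0,c^0$ of size $\mathfrak m$. Compose $g$ with

$$(\mu,v)\mapsto\big((1-A^0)\mu-B^0,\ (1-A^0)^2v-c^0\big).$$

The new distance to $\lambda$ is $\mathfrak n+\mathfrak m^2=o(\rho)$. This contradicts the definition of $\rho$. ∎

The lower bounds use oscillating decoders. Below, $\Phi$ is uniform on $[0,2\pi]$, $\zeta$ is an independent standard normal variable, and $\phi_\gamma$ is the $N(0,\gamma)$ density.

**Lemma 5.** *Let $G$ be a normal distribution function with mean and positive variance in a fixed compact set. Let $\omega\ge1$ and $0<a\le1/\omega$. Let $g(y,\varphi)$ be real, bounded by $C_0$, and $2\pi$-periodic in $\varphi$. Suppose its restriction to $-\omega\le y\le\omega$ extends holomorphically to $|y|\le2\omega$, with $g,\partial_\varphi g,\partial^2_\varphi g$ bounded by $C_0$ there. Then*

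$$\Delta(y)=G\big(y+ag(y,\omega y)\big)-\mathbb E\,G\big(y+ag(y,\Phi)\big)$$

*satisfies $\|\phi_\gamma'*\Delta\|_{L^1}\le Ce^{-\omega^2/C}$.*

*Proof.* Gaussian tails control the contribution of $|y|>\omega$. On $[-\omega,\omega]$, a Fourier expansion in $\varphi$ gives $\Delta(y)=\sum_{l\ne0}\Delta_l(y)e^{il\omega y}$. The coefficients are holomorphic. Two integrations by parts and $a\omega\le1$ give

$$|\Delta_l(y)|\le Cl^{-2}|G'(y)|\le Cl^{-2}e^{-(\operatorname{Re}y)^2/C+C(\operatorname{Im}y)^2}.$$

Also $\int|\phi'_\gamma(x-y)|\,dx\le Ce^{C(\operatorname{Im}y)^2}$.

In the convolution of the $l$-th term, move the contour to $\operatorname{Im}y=\operatorname{sign}(l)\beta\omega$. The horizontal side contributes at most $Cl^{-2}e^{-\beta\omega^2+C\beta^2\omega^2}$. The vertical sides contribute at most $Cl^{-2}\omega e^{-\omega^2/C+C\beta^2\omega^2}$. Choose a small fixed $\beta>0$ and sum over $l$. ∎

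Suppose $h(y)=y+ag(y,\omega y)$ is increasing and $Z$ has distribution function $G$. Then $h^{-1}(Z)$ has distribution function $G\circ h$. Lemma 5 says that, after noise is added, this function can be replaced by its average over the phase.

### A.2 Proof of Proposition 1

The determinants and derivatives in (C1) and (C2) are rational functions of the Taylor coefficients. They are nonzero for $v_j=u_j$ and $\mu_j=t^{3^j}$ at $t=1$, because distinct monomials have a nonzero Wronskian there. Hence they are nonzero on an open dense set.

Suppose the linear dependence in (C3) fails for some $j$ at $u_0$. All functions involved are $r_{u_0}$ times polynomials of degree at most $2R_0$. By duality, there is a polynomial $Q$ of degree at most $2R_0$ such that $\Gamma(\mu,v)=\mathbb E_{\mu,v}Q(Z)$ satisfies

$$\partial_u^\alpha\,\Gamma(\lambda(u))\big|_{u_0}=0\quad(|\alpha|\le R_0),\qquad\partial_{\mu_j}\Gamma(\lambda(u_0))=1.$$

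Implicit differentiation determines the $\binom{R_0+k}{k}-1$ nonconstant Taylor coefficients of $\mu_j$ from $Q$ and the remaining Taylor coefficients of $\lambda$. But $Q$ has only $\binom{2R_0+d}{d}$ coefficients, which is fewer for large $R_0$ since $k>d$.

Failure is therefore confined to a semialgebraic set of positive codimension. Remove its closure, and remove the proper algebraic set where the family $(\partial_u^\alpha r_u)$ has less than maximal rank. On the remaining open dense set, the least-norm coefficients in (C3) exist and are continuous. ∎

### A.3 Proofs of Theorems

#### A.3.1 Proof of Theorem 1

**Two profiles.** Let $T_j$ be the Chebyshev polynomials. Take an integer $K$ and $0<\sigma^2\le K^{-s-4}/4$, and put $\tau_j=\mathbb E\,T_j(\cos\Phi+\sigma\zeta)$ for $1\le j\le K$. Markov's polynomial inequality gives $|T_j^{(l)}|\le j^{2l}$ on $[-1,1]$. Since $\mathbb E\,T_j(\cos\Phi)=0$, Taylor expansion gives

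$$|\tau_j|\le e^{\sigma^2j^4/2}-1\le\sigma^2j^4.$$

Define

$$V(\varphi)=\varphi+2\sum_{j\le K}\frac{\tau_j}{j}\sin j\varphi.$$

The derivatives of $V-\mathrm{id}$ of orders $1,\dots,s$ are bounded by $1/2$. Thus $g_1=\cos\circ V^{-1}$ is periodic, with $s$ derivatives bounded uniformly in $K$.

The variable $V^{-1}(\Phi)$ has density $V'/(2\pi)$, so $\mathbb E\,T_j(g_1(\Phi))=\tau_j$. With $g_0=\cos$, the variables $g_1(\Phi)$ and $g_0(\Phi)+\sigma\zeta$ therefore have the same first $K$ moments.

**Two models.** Put $h_i(y)=y+ag_i(\omega y)$ and $c_n=a^2\sigma^2$. Let $f$ apply $h_1^{-1}$ to each coordinate and append $D-d$ zeros. Define $f'$ likewise from $h_0^{-1}$.

By Lemma 5, the two laws of $X_j$ given $u$ are within $Ce^{-\omega^2/C}$ of the laws of

$$Y-ag_1(\Phi)\qquad\text{and}\qquad Y-a\big(g_0(\Phi)+\sigma\zeta\big),$$

where $Y\sim N(\mu_j,v_j+\gamma)$ is independent of $(\Phi,\zeta)$.

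Let $D_l$ be the difference between the $l$-th moments of the two subtracted variables. It vanishes for $l\le K$, and $|D_l|\le(Ca)^l\sqrt{l!}$. By Hermite expansion and Cauchy–Schwarz, the total variation between the displayed laws is at most

$$\Big(\sum_{l>K}\frac{D_l^2}{l!\,(v_j+\gamma)^l}\Big)^{1/2}\le(Ca)^K$$

for small $a$. The conditional laws of $X$ consequently differ by at most $Ce^{-\omega^2/C}+d(Ca)^K$, uniformly over all bounded prior means and admissible variances.

Choose

$$\omega=C_1\sqrt{\log n},\qquad a=\omega^{-s}/C_2,\qquad K=\lceil\log n\rceil,\qquad\sigma^2=K^{-s-4}/4,$$

with large $C_1,C_2$. The distance is at most $n^{-3}$, both decoders belong to $\mathcal F_s$, and $c_n\asymp(\log n)^{-2s-4}$.

For the analytic version, keep $\omega$ and take $K=\lceil(\log n)^{1/4}\rceil$, $a=n^{-4/K}$ and $\sigma^2=e^{-5K\omega}$. Then $V-\mathrm{id}\to0$ uniformly on $|\operatorname{Im}\varphi|\le4\omega$. Hence $|h_i-\mathrm{id}|\le Cae^{3\omega}\to0$ on $|\operatorname{Im}y|\le3$, and the inverses have the required extensions. The distance is still at most $n^{-3}$, and $c_n\ge\exp(-C(\log n)^{3/4})$.

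**Separation.** The laws of the two samples are within total variation $n^{-2}$. By Le Cam's two-point argument, it suffices to show that no fixed output has loss below $c_n/C$ in both models. For $\mathrm{WF}$ this follows from $\operatorname{Var}\mu_j(U)>0$.

For features, work in $L^1(\nu)$, where $\nu$ is Lebesgue measure on $[-1,1]^D$ times the law of $U$. Both models dominate $\nu/C$. Interpolation in $(x,\mu)$ gives $S'-S=O(n^{-2})$ on this set. Thus

$$m'-m=c_nS+O(n^{-2}).$$

Since $f$ converges uniformly to the linear embedding,

$$S_j\to\frac{x_j-\mu_j}{v_j+\gamma},\qquad m_j\to\mu_j+v_j\frac{x_j-\mu_j}{v_j+\gamma}.$$

These $2d$ limits and the constant $1$ are linearly independent. Indeed, a linear relation is affine in $x$, so it extends to $x_j=\mu_j(u)$. Nonsingularity of $\operatorname{Cov}\mu(U)$ then removes the coefficients of $1$ and of the $m_j$, and the remaining coefficients vanish as well.

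Suppose $q$ features have loss at most $e$ in both models. Their affine span approximates each $m_j$ within $Ce$ and each $S_j$ within $Ce/c_n+o(1)$. Linear independence is an open condition. So if $e/c_n$ is sufficiently small, this span has dimension at least $2d+1$, and $q\ge2d$. ∎

#### A.3.2 Proof of Theorem 2

Write $\theta'=\hat\theta$ and $\varepsilon=\mathrm{TV}(P_\theta,P_{\theta'})$. By Lemma 1 and Jensen's inequality, it suffices to bound every error by $C\varepsilon^{1-\eta}$. We call such an error *small*. We may assume that $\varepsilon$ is below a fixed constant.

Lemma 4 gives an alignment $g\in\mathcal G_1$, with $g$ and $g^{-1}$ bounded. Absorb its $\mathcal G_0$ part into the latent coordinates of $\theta'$. Then $(\mu',v'+c)-\lambda$ is small, and so are its derivatives.

Fix $u$ and $j$. By (C3), there is an operator $Q$ at $u$, with bounded order and coefficients, such that $QM_\lambda=\xi_jM_\lambda$. The ratio of $M_{\lambda'}$ to $M_{(\mu',v'+c)}$ does not depend on $u$. Hence $QM_{\lambda'}/M_{\lambda'}-\xi_j$ is a polynomial of bounded degree with small coefficients.

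Invert the Laplace transforms and integrate against the respective observation densities. We obtain $Qp=pS_j$, while $Qp'-p'S_j'$ is small in $L^1(dx)$. By (2), $pS-p'S'$ is small in $L^1(dx)$, uniformly in $u$.

Put $\tilde m=m'+cS'=\mu'+(v'+c)S'$. Then $pm-p'\tilde m$ is small in $L^1$, and

$$\int p\,|m-\tilde m|\le\|pm-p'\tilde m\|_{L^1}+C\int|p-p'|(1+|x|).$$

The last term is small because both densities have Gaussian tails. For the encoder mean, integrate $pm-p'\tilde m$ over $u$ first and use the same inequality with the marginal densities of $X$. ∎

#### A.3.3 Proof of Theorem 3

Theorem 2 gives the bound for $q\ge2d$, since $\hat m+c\hat S$ and the alignment are affine in the features. Condition (C2) makes $\operatorname{Cov}\mu(U)$ nonsingular, so Theorem 1 gives the lower bound.

For the remaining upper bound, output $\hat m$ alone. Put $e=(\log(2/\varepsilon))^{-s}$. By (2) and Lemma 3, some $g_0\in\mathcal G_0$ brings $\hat\lambda$ within $Ce$ of $\lambda$ on the grid. The map $g\in\mathcal G_1$ from the preceding proof does so too.

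The vectors $(1,\hat\mu,\hat v)$ span uniformly on the grid, so the affine maps $g$ and $g_0$ differ by $O(e)$. Since $g_0$ has no variance shift, $|c|\le Ce$. The error of $\hat m$ is therefore $O(e)$. Lemma 1 and Markov's inequality give $\mathbb Ee\le C(\log n)^{-s}$. ∎

#### A.3.4 Proof of Theorem 4

Lemmas 1 and 3 give the upper bounds, because $\mathrm{WF}$ is bounded, $\mathcal G_0$-invariant, and Lipschitz near $\Lambda_{\rm fin}$.

For the lower bounds, fix an interior point $\lambda$ and change only the first IC. Let $G_u$ range over its distinct conditional distribution functions. There are at least three, by the spanning condition.

Put $a=\omega^{-s}/C_2$. Form $\lambda^*$ by adding $a^2$ to $v_1$ and then perturbing the means and variances of these distinct Gaussians by $e\delta$, for a fixed direction $\delta$. Denote the new distribution functions by $G_u^*$, and pair $\lambda^*$ with the linear decoder. We construct a decoder for $\lambda$ that imitates this model.

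**A polynomial right inverse.** The functions $\mathsf H_{ul}(y)=G_u^{(l)}(y)/G_u'(y)$, $l\ge1$, are polynomials. Distinct Gaussian densities are linearly independent entire functions, so this infinite matrix has full row rank at every complex $y$. Its maximal minors thus generate the unit ideal of $\mathbb R[y]$. By Bézout's identity and Cramer's rule, its first $N$ columns have a real polynomial right inverse $\mathsf B(y)$ for some $N$. Fix $N'>sN+\deg\mathsf B$.

**Profiles with adjustable moments.** There are smooth periodic functions $g_t$, holomorphic in $t$ near $0\in\mathbb C^{N'}$ and real for real $t$, such that

$$\mathbb E\,g_t(\Phi)^l=\mathbb E\zeta^l+t_l\qquad(1\le l\le N').$$

To construct them, start with the step function whose values and step lengths are given by Gauss–Hermite quadrature with $N'$ nodes. Add a multiple of a smooth nonnegative bump inside each step. The Jacobian of the first $N'$ moments in these multiples is a rescaled Vandermonde matrix, hence invertible. After a sufficiently small mollification of the step function, the inverse function theorem gives $g_t$. From now on, set $t_l=0$ for $l>N$.

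**Exact matching of phase averages.** For complex $|y|\le3\omega$, write

$$\frac{\mathbb E\,G_u(y+ag_t(\Phi))-G_u^*(y)}{G_u'(y)}=\sum_{l\le N}\frac{a^lt_l}{l!}\mathsf H_{ul}(y)+\mathsf E_u(y,t). \tag{10}$$

When $e=0$, we have $G_u^*(y)=\mathbb E\,G_u(y+a\zeta)$. Taylor expansion through order $N'$ then gives $\mathsf E_u=O((a\omega)^{N'})=O(\omega^{-N'})$, using $s\ge2$. A perturbation with $0\le e\le\omega^{-N'-1}$ adds $O(e\omega)$, so the same bound holds.

The right side of (10) vanishes if

$$t_l=-l!\,a^{-l}\big(\mathsf B(y)\mathsf E(y,t)\big)_l\qquad(l\le N).$$

The map on the right is holomorphic and uniformly $O(\omega^{sN+\deg\mathsf B-N'})=o(1)$ on a fixed ball of $t$. By Cauchy's estimates it is a contraction on a smaller ball. Its fixed point $t(y)$ is holomorphic in $y$ and real for real $y$.

Let $0\le\chi\le1$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Define

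$$g(y,\varphi)=g_{\chi(y/\omega)t(y)}(\varphi),\qquad h(y)=y+ag(y,\omega y).$$

Cauchy's estimates give $\|h-\mathrm{id}\|_{C^s}\le Ca\omega^s$. For large $C_2$, applying $h^{-1}$ to the first coordinate gives a decoder in $\mathcal F_s$.

By (10), the phase average of $G_u\circ h$ equals $G_u^*$ on $[-\omega,\omega]$. Lemma 5 and Gaussian tails show that the two models are within total variation $Ce^{-\omega^2/C}$. Take $\omega=C_1\sqrt{\log n}$ to make this at most $n^{-3}$.

**Separation.** With $e=0$, the two values of $\mathrm{WF}$ differ by at least $a^2/C\asymp(\log n)^{-s}$, because spanning makes $\mu_1$ nonconstant. The two-point argument gives the lower bounds for $\mathrm{WF}$ and $\ell_0$.

For $\ell_1$, take $e=\omega^{-N'-1}$. The available directions $\delta$ form a space of dimension at least six, while those tangent to the $\mathcal G_1$-orbit form a space of dimension three. Choose $\delta$ outside the latter. Every $\mu_j$ is nonconstant, so the action is proper near $\lambda$ and has a finite stabilizer. The two orbits are therefore separated by at least $e/C$ near $\lambda$, and the two-point argument gives risk at least $(\log n)^{-C}$. ∎
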